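# Simultaneous Gaussian approximation of local linear M-estimators for spatial processes in fixed-design models

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the local linear M-estimator with a convex loss in a fixed-design model on $\mathbf Z^d$. The errors are stationary and strongly mixing, uniformly over index sets of all sizes. Chen and Zhang (2009) proved asymptotic normality at one point. We couple the estimator with a Gaussian process uniformly over a region. Suppose that a smoothing window has side of order $L$ in lattice units, that $O(L^\kappa)$ windows cover the region, that the mixing coefficients are $O(k^{-\theta})$, and that the score has $2+\gamma$ moments. Under smoothness conditions, and with a bias at most of the order of the standard deviation, the coupling error is polynomially small when $\kappa<\min(2\theta,d\gamma/2)$. Counterexamples for least squares show that neither bound can be raised. With undersmoothing and a positive long-run variance, we obtain asymptotically exact simultaneous confidence bands.

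**Keywords** Confidence band · Fixed-design model · Gaussian coupling · Local linear M-estimator · Strongly mixing random fields

## 1 Introduction

A smooth trend observed on a grid through dependent noise is a basic model of spatial statistics. Questions about the trend usually concern the whole surface, but most of the theory is pointwise or gives only rates. El Machkouri (2007) obtained uniform rates for kernel estimators, and El Machkouri and Stoica (2010) proved their asymptotic normality. Kurisu and Matsuda (2024) gave pointwise normality and uniform rates for local polynomial least squares at irregularly spaced sites. Simultaneous bands are known for trends in time series (Wu and Zhao 2007) and for multivariate quantile and expectile regression with independent data (Chao et al. 2017).

Fix $d\ge1$. For $\mathbf n=(n_1,\dots,n_d)$ put $\Lambda_{\mathbf n}=\prod_k\{1,\dots,n_k\}$ and $|\mathbf n|=\prod_k n_k$. We let $\min_k n_k\to\infty$ with the ratios $n_j/n_k$ bounded. The model is
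$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=(i_1/n_1,\dots,i_d/n_d),\quad i\in\Lambda_{\mathbf n}.\tag{1.1}$$
The field $\{\varepsilon_i,\ i\in\mathbf Z^d\}$ is strictly stationary. Write $\mathcal F(S)=\sigma(\varepsilon_i,\ i\in S)$. We assume throughout that, for some $\varphi\downarrow0$ and all $S,S'\subset\mathbf Z^d$,
$$\sup_{A\in\mathcal F(S),\,B\in\mathcal F(S')}|P(A\cap B)-P(A)P(B)|\le\varphi(\operatorname{dist}(S,S')).\tag{1.2}$$

This is the setting of Chen and Zhang (2009). For $d=2$, their Theorem 3.2 gives asymptotic normality of the local linear M-estimator at one interior point. It requires $2+\gamma$ moments of the score and $\sum_k k\varphi(k)^{\gamma/(2+\gamma)}<\infty$. For $\varphi(k)=k^{-\theta}$ this means $\theta>2+4/\gamma$.

We replace the single point by a region, which may be the whole cube, and determine how many smoothing windows the region may contain. For example, take $d=2$, the whole square and the usual bandwidth $h\asymp|\mathbf n|^{-1/6}$. Under the smoothness conditions of Sect. 2, the estimator is uniformly close to a Gaussian process as soon as $\theta>1/2$ and $\gamma>1$. This can fail for every $\theta<1/2$, even when all moments are finite, and for every $\gamma<1$. To our knowledge, both the simultaneous approximation under (1.2) and its mixing threshold are new.

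Earlier Gaussian couplings for random fields concern partial sums. Berkes and Morrow (1981) treated mixing fields. Bonnerjee and Karmakar (2026) obtained the error $n^{\max\{d/p,(d-1)/2\}}$, up to logarithms, on a cube of side $n$, and showed that this exponent is optimal. They assume $p$ moments and summable functional dependence on independent innovations, a condition of a different kind from (1.2). Their bound is smaller than the standard deviation of a window sum only if $h\gg n^{-1/d}$, which excludes the usual bandwidth when $d\ge3$. We couple the window sums directly and have no such restriction.

The proof starts from the theorem of Bradley (1993) that (1.2) also bounds maximal correlations. We discretize block sums before coupling them, as in Berkes and Philipp (1979). Coupling one block at a time costs at least one mixing coefficient per block. We instead bound the relative entropy of all the blocks together, and each block then costs the *square* of the coefficient. This is the origin of the exponent $2\theta$.

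Section 2 gives the estimator and the assumptions, Sect. 3 the results and Sect. 4 the proofs. Quoted results are stated in the Appendix.

## 2 Local linear M-estimator and assumptions

Let $h=h_{\mathbf n}\to0$, and suppose that
$$N=|\mathbf n|h^d\to\infty,\qquad L=N^{1/d}.$$
Thus $n_kh\asymp L$ for each $k$. Put $K_i(x)=K((x-x_i)/h)$ for $i\in\Lambda_{\mathbf n}$ and $K_i(x)=0$ otherwise. Let
$$z_i(x)=\begin{pmatrix}1\\(x_i-x)/h\end{pmatrix},\qquad w_i(x)=K_i(x)z_i(x),\qquad \beta(x)=\begin{pmatrix}m(x)\\hm'(x)\end{pmatrix}.$$
The estimator $\widehat\beta(x)=(\widehat m(x),h\widehat m'(x)^\top)^\top$ is any minimizer over $\mathbf R^{d+1}$ of
$$\beta\mapsto\sum_iK_i(x)\,\rho\big(Y_i-\beta^\top z_i(x)\big).\tag{2.1}$$
Our bounds include the existence of minimizers and hold for all of them. Probabilities are outer probabilities where necessary. The letters $C,c$ denote positive constants that do not depend on $\mathbf n$.

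Let $D=D_{\mathbf n}$ be the nonempty region of interest, and let $J=J_{\mathbf n}$ be the least number of cubes of side $h$ that cover it. We use the following assumptions.

**(A1)** $D$ lies in a fixed closed cube $Q_0\subset[0,1]^d$, the function $m$ is twice continuously differentiable on a neighborhood of $Q_0$, and $Nh^4=O(1)$.

**(A2)** $K$ is a Lipschitz probability density on $\mathbf R^d$ supported in $[-1,1]^d$. Either $K(0)>0$ or $D\subset[h,1-h]^d$.

**(A3)** $\rho$ is convex and $\psi$ is a selection of its subgradient. We have $E\psi(\varepsilon_0)=0$ and $E\psi^2(\varepsilon_0)<\infty$. For some $A_1>0$,
$$\omega(s):=\sup_{0<|a|\le s}\Big\{\big|a^{-1}E\psi(\varepsilon_0+a)-A_1\big|+\|\psi(\varepsilon_0+a)-\psi(\varepsilon_0)\|_2\Big\}\to0\quad(s\to0).$$

Fix $s_0>0$ with $\omega(s_0)<\infty$ and put $\Psi_i=|\psi(\varepsilon_i+s_0)|+|\psi(\varepsilon_i-s_0)|$. Then $E\Psi_0^2<\infty$, and $|\psi(\varepsilon_i+a)|\le\Psi_i$ for $|a|\le s_0$. The last assumption is needed only for polynomial rates.

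**(A4)** For some $\theta,\gamma,c>0$, we have $\varphi(k)=O(k^{-\theta})$, $E\Psi_0^{2+\gamma}<\infty$ and $\omega(s)=O(s^c)$ as $s\to0$.

*Remark 2.1* Conditions (A3) and (A5)–(A7) of Chen and Zhang imply our (A3). Their theorem does not list $Nh^4=O(1)$, but its proof uses such a bound when it discards a bias term $o(h^2)$.

Lemma 4.1 shows that the long-run variance
$$\sigma^2=\lim_{\ell\to\infty}\sigma_\ell^2,\qquad \sigma_\ell^2=\ell^{-d}\operatorname{Var}\sum_{i\in\{1,\dots,\ell\}^d}\psi(\varepsilon_i),$$
exists. It equals $\sum_iE\psi(\varepsilon_0)\psi(\varepsilon_i)$ when that series converges absolutely. Put $\tau=\sigma/A_1$.

With $R_i(x)=m(x_i)-\beta(x)^\top z_i(x)$ and independent standard normal variables $Z_i$, define
$$U_{\mathbf n}(x)=\frac1N\sum_iw_i(x)z_i(x)^\top,\qquad b(x)=U_{\mathbf n}(x)^{-1}\frac1N\sum_iw_i(x)R_i(x),$$
$$G(x)=U_{\mathbf n}(x)^{-1}\frac1{\sqrt N}\sum_iw_i(x)Z_i.$$
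Here $b(x)=O(h^2)$ is the bias of the least squares smoother. Let $G_1(x)$ be the first coordinate of $G(x)$ and $\nu(x)$ its standard deviation. The law of $G$ depends only on $K$, $h$ and $\mathbf n$.

## 3 Main results

The coupling error is
$$\Delta_{\mathbf n}=\sup_{x\in D}\Big\|\sqrt N\big(\widehat\beta(x)-\beta(x)-b(x)\big)-\tau G(x)\Big\|.$$
By a coupling we mean a construction of the $Z_i$, for each $\mathbf n$, on an extension of the probability space of the errors.

**Theorem 3.1** *Assume (A1)–(A3). Suppose that $T=T_{\mathbf n}\to\infty$ satisfies $T^3\le L$, $J\le T^{C_0}$ for a constant $C_0$, and*
$$J\varphi^2(L/T)+JE\big[\Psi_0^2\,\mathbf 1\{\Psi_0>\sqrt N/T\}\big]+\omega(T/\sqrt N)\le1/T.\tag{3.1}$$
*Put $t=T^{1/(40d)}$. Then there is a coupling with $P(\Delta_{\mathbf n}>C/t)\le C/t$.*

**Theorem 3.2** *Assume (A1)–(A4) and $J=O(L^\kappa)$, where*
$$0\le\kappa<\min(2\theta,\ d\gamma/2).\tag{3.2}$$
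*Then there are $\delta>0$ and a coupling with $P(\Delta_{\mathbf n}>L^{-\delta})=O(L^{-\delta})$.*

The next theorem shows that both bounds in (3.2) are sharp.

**Theorem 3.3** *Let $\kappa\ge d^2/4$, $\mathbf n=(n,\dots,n)$, $h=n^{-\kappa/(\kappa+d)}$ and $D=[h,1-h]^d$, so that $J\asymp L^\kappa$ and $Nh^4=O(1)$. Let $m=0$ and $\rho(z)=z^2/2$, and let $K$ satisfy (A2). Consider the property that, for some $c_*>0$,*
$$\limsup_{n\to\infty}P\Big(\sup_{x\in D}\frac{\sqrt N|\widehat m(x)|}{\sigma\nu(x)}>(1+c_*)\sqrt{2\kappa\log L}\Big)=1.\tag{3.3}$$

*(a) If $0<2\theta<\kappa$, then (3.3) holds for some centered stationary field with all moments finite, absolutely summable covariances, $\sigma>0$ and $\varphi(k)=O(k^{-\theta})$.*

*(b) If $0<d\gamma/2<\kappa$, then (3.3) holds for some i.i.d. symmetric errors with $0<E|\varepsilon_0|^{2+\gamma}<\infty$.*

*In both cases no coupling satisfies even $\Delta_{\mathbf n}=o_P(\sqrt{\log L})$.*

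*Remark 3.1* We do not decide the case of equality in (3.2), and we have not optimized $\delta$. The results do not cover mixing bounds that grow with the sizes of $S$ and $S'$.

The case $J=1$ of Theorem 3.1 gives the conclusion of Chen and Zhang with two moments and no mixing rate. For plain partial sums, such a central limit theorem is due to Bradley (1992).

**Corollary 3.1** *Assume (A1)–(A3) with $D=\{x_0\}\subset(0,1)^d$. Write $\bar u=(1,-u^\top)^\top$ and*
$$\mathbf U=\int K(u)\bar u\bar u^\top du,\quad \mathbf V=\int K^2(u)\bar u\bar u^\top du,\quad \mathbf M=\int u^\top m''(x_0)u\,K(u)\bar u\,du.$$
*Then*
$$\sqrt N\Big(\widehat\beta(x_0)-\beta(x_0)-\tfrac12h^2\mathbf U^{-1}\mathbf M\Big)\xrightarrow{d}\mathcal N\big(0,\tau^2\mathbf U^{-1}\mathbf V\mathbf U^{-1}\big).$$

For confidence bands, $\tau$ can be estimated from the fitted surface itself. Let $y_1,\dots,y_p$ be the points of $(6h\mathbf Z)^d\cap[3h,1-3h]^d$. With $e_1$ the first coordinate vector, put $\mathsf Df(y)=f(y+2he_1)-2f(y)+f(y-2he_1)$ and
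$$\widehat\tau^2=\frac Np\sum_{k=1}^p\frac{(\mathsf D\widehat m(y_k))^2}{\operatorname{Var}\mathsf DG_1(y_k)}.$$
For $0<\alpha<1$, let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_D|G_1|/\nu$. It can be found by simulation.

**Corollary 3.2** *Let the assumptions of Theorem 3.2 hold with $D=[0,1]^d$. Suppose that $\sigma>0$ and $Nh^4=O(L^{-c})$ for some $c>0$. Then*
$$P\big(|\widehat m(x)-m(x)|\le q_\alpha\widehat\tau\,\nu(x)/\sqrt N\ \text{ for all }x\in[0,1]^d\big)\to1-\alpha.$$

*Example 3.1* For least squares with centered errors, $\psi(z)=z$, $A_1=1$ and $\omega(s)=s$. The moment condition in (A4) is $E|\varepsilon_0|^{2+\gamma}<\infty$. For the whole cube and $h\asymp|\mathbf n|^{-1/(d+4)}$ we have $\kappa=d^2/4$, so (3.2) reads $\theta>d^2/8$ and $\gamma>d/2$.

*Example 3.2* For quantile regression at level $p_0\in(0,1)$, take $\psi(z)=p_0-\mathbf 1\{z\le0\}$. Suppose that $P(\varepsilon_0\le0)=p_0$ and that $\varepsilon_0$ has a positive Hölder continuous density $f$ near zero. Then $A_1=f(0)$ and $\omega(s)=O(s^c)$. Since $\Psi_0$ is bounded, (3.2) reduces to $\kappa<2\theta$.

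## 4 Proofs

Throughout, $\mathbf n$ is large, and $\operatorname{mc}$ denotes maximal correlation.

Choose an integer $k_0$ with $2\pi\varphi(k_0)\le1/2$. Apply Lemmas A and B on each coset of $k_0\mathbf Z^d$. If finitely many centered variables $X_i=f_i(\varepsilon_i)$ satisfy $\sum EX_i^2\le s^2$, we obtain
$$\Big\|\sum X_i\Big\|_2\le Cs,\qquad \Big\|\sum X_i\Big\|_q\le C_q\big(s+\max_i\|X_i\|_\infty\big)\quad(q\ge2).\tag{4.1}$$

Up to an error $O(1/L)$, the matrix $U_{\mathbf n}(x)$ is the integral of $K(u)\bar u\bar u^\top$ over $\{u:x-hu\in[0,1]^d\}$. This set contains a unit cube with a vertex at zero. If $x\in[h,1-h]^d$, it contains the support of $K$. Also, $G_1(x)/\sqrt N$ is a combination of at most $CN$ of the $Z_i$ whose weights sum to one. Hence (A2) and the Cauchy–Schwarz inequality give
$$\lambda_{\min}(U_{\mathbf n}(x))\ge c,\qquad \nu(x)\ge c\qquad(x\in D).\tag{4.2}$$

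**Lemma 4.1** *Under (A3), $\sigma_\ell$ converges to a limit $\sigma$, and $|\sigma_\ell-\sigma|\le C(\sqrt{g/\ell}+\varphi(g))$ for integers $1\le g\le\ell$.*

*Proof* We use the random-sign argument of Bradley (1992). By (4.1), $\sigma_\ell\le C$, so we may assume $r=2\pi\varphi(g)\le1/2$. In a cube of side $\ell'$ place $M=\lfloor\ell'/(\ell+g)\rfloor^d$ cubes of side $\ell$ at mutual distances at least $g$. Let $\xi_j$ be the sums of $\psi(\varepsilon_i)$ over them.

By Lemma A, for any choice of signs, $E(\sum\xi_j)^2$ lies between $\frac{1-r}{1+r}$ and $\frac{1+r}{1-r}$ times $E(\sum\pm\xi_j)^2$. Averaging over the signs gives $\|\sum\xi_j\|_2=(1+O(r))(M\ell^d)^{1/2}\sigma_\ell$. The remaining sites form a fraction $O(g/\ell+\ell/\ell')$ of the large cube. Thus (4.1) gives
$$\limsup_{\ell'\to\infty}|\sigma_{\ell'}-\sigma_\ell|\le C(\sqrt{g/\ell}+\varphi(g)).$$
The choice $g=\lfloor\sqrt\ell\rfloor$ shows that the limit exists, and the bound follows. □

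**Lemma 4.2** *Let each of $\xi_1,\dots,\xi_M$ take at most $k$ values, and suppose that $\operatorname{mc}((\xi_1,\dots,\xi_{j-1}),\xi_j)\le r$ for all $j$. On an extension of the probability space there are independent $\xi_j^*$, with the same laws as the $\xi_j$, such that*
$$P(\xi_j\ne\xi_j^*\text{ for some }j)\le r\sqrt{Mk}.$$

*Proof* Let $p(a,a')$ be the joint mass function of $(\xi_1,\dots,\xi_{j-1})$ and $\xi_j$, with marginals $p_1,p_2$. Consider the matrix
$$\frac{p(a,a')-p_1(a)p_2(a')}{\sqrt{p_1(a)p_2(a')}}.$$
Its operator norm is the maximal correlation (see Witsenhausen 1975), and its rank is at most $k$. So the sum of its squared entries is at most $kr^2$. By $\log u\le u-1$, this sum bounds the mutual information of the pair.

The relative entropy of the law of $(\xi_1,\dots,\xi_M)$ with respect to the product of its marginals is the sum of these mutual informations. It is therefore at most $Mkr^2$. Pinsker's inequality and a maximal coupling finish the proof. □

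In Lemmas 4.3–4.5 the assumptions of Theorem 3.1 are in force. An event holds *with high probability* (w.h.p.) if its probability is $1-O(1/t)$. Recall that $T=t^{40d}$.

Let $I(x)=\{i\in\Lambda_{\mathbf n}:\|x_i-x\|_\infty\le2h\}$ and $I=\bigcup_{x\in D}I(x)$. Then $|I(x)|\le CN$ and $|I|\le CJN$. Partition $\mathbf R^d$ into cubic cells of side $h/T$, and choose a point of $D$ in each cell that meets $D$. These points form a set $D'$ with $|D'|\le CJT^d$. For $x\in D$, let $x'$ be the chosen point in its cell. Define
$$W(x)=N^{-1/2}\sum_iw_i(x)\psi(\varepsilon_i),\qquad W^Z(x)=N^{-1/2}\sum_iw_i(x)Z_i.$$

We truncate at $y_{\mathbf n}=\sqrt N\,T^{-1/4}$. By (3.1) and Markov's inequality,
$$P\big(\max_{i\in I}\Psi_i>y_{\mathbf n}\big)\le CT^{-1/2},\qquad \sqrt N\,E[\Psi_0\mathbf 1\{\Psi_0>y_{\mathbf n}\}]\le T^{-3/4}.\tag{4.3}$$
Let $X_i$ be $\psi(\varepsilon_i)\mathbf 1\{\Psi_i\le y_{\mathbf n}\}$ minus its mean. Then
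$$\|\psi(\varepsilon_i)-X_i\|_2\le T^{-1/2},\qquad \max_{i\in I}|\psi(\varepsilon_i)-X_i|\le T^{-3/4}N^{-1/2}\ \text{ w.h.p.}\tag{4.4}$$

**Lemma 4.3** *(a) Consider at most $T^C$ arrays $(f_i)$, each indexed by a set $I(x)$ with $x\in D$. Suppose that $f_i$ is a function of $\varepsilon_i$, that $|f_i|\le C\Psi_i$, and that $N^{-1}\sum Ef_i^2\le s^2$. Then w.h.p. all the arrays satisfy*
$$\Big|N^{-1/2}\sum(f_i-Ef_i)\Big|\le Ct(s+T^{-1/4}).$$

*(b) W.h.p., $\sup_{x\in D}\|W(x)-W(x')\|\le CT^{-1/2}$ and $\sup_D\|W\|\le Ct$. The same bounds hold for $W^Z$, for which (3.1) is not needed.*

*Proof* (a) By (4.3), replacing $f_i$ with $f_i\mathbf 1\{\Psi_i\le y_{\mathbf n}\}$ changes all the centered sums by at most $CT^{-3/4}$ w.h.p. By (4.1), each truncated sum has $L^q$ norm at most $C_q(s+T^{-1/4})$. It exceeds $t(s+T^{-1/4})$ in absolute value with probability at most $C_qt^{-q}$. The number of arrays is at most a fixed power of $t$, so a union bound with $q$ large proves (a).

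(b) Let $\bar W$ be $W$ with $X_i$ in place of $\psi(\varepsilon_i)$. The functions $w_i$ are $C/h$-Lipschitz. For $x,y$ in one cell, (4.1) gives $\|\bar W(x)-\bar W(y)\|_q\le C_q\|x-y\|/h$. For $q>d$, Kolmogorov's chaining bound shows that the oscillation of $\bar W$ over the cell has $L^q$ norm at most $C_q/T$. A union bound over the cells and (4.4) prove the first claim. The second follows by applying (a) on $D'$. Gaussian sums satisfy the same moment bounds without truncation. □

**Lemma 4.4** *There is a coupling such that $\sup_D\|W-\sigma W^Z\|\le C/t$ w.h.p.*

*Proof* By Lemma 4.3(b), it suffices to prove the bound on $D'$.

*Step 1: blocks.* Put
$$g=\lceil L/T\rceil,\qquad \ell=\lceil Lt^{-16}\rceil,\qquad \mu=\lceil t^8\rceil,\qquad H=\mu(\ell+g)\asymp Lt^{-8}.$$
Tile $\mathbf Z^d$ by cubes of side $H$, and keep the tiles $Q_k$, $k\ge1$, that are contained in $I$. Cut each of them into $\mu^d$ cubes of side $\ell+g$. From each of these, keep the lower corner cube of side $\ell$. The resulting blocks $B_1,\dots,B_M$ are at mutual distances at least $g$, and $M\le CJt^{16d}$.

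Let $Q_k^\circ$ be the union of the blocks in $Q_k$, and fix $i_k\in Q_k$. Put $\widetilde w_i=w_{i_k}$ for $i\in Q_k^\circ$, and $\widetilde w_i=0$ outside the blocks. For $x\in D$, both $w_i(x)$ and $\widetilde w_i(x)$ vanish outside $I(x)$. A tile on which $w_i(x)$ is not identically zero is kept unless it crosses the boundary of $\Lambda_{\mathbf n}$. The Lipschitz property therefore gives
$$N^{-1}\sum_i\|w_i(x)-\widetilde w_i(x)\|^2\le C(H/L+g/\ell)\le Ct^{-8}.\tag{4.5}$$
By Lemma 4.3(a) and (4.4), w.h.p.
$$\max_{x\in D'}\Big\|W(x)-N^{-1/2}\sum_i\widetilde w_i(x)X_i\Big\|\le Ct^{-3}.\tag{4.6}$$

*Step 2: independence.* The variables $\xi_j=\ell^{-d/2}\sum_{i\in B_j}X_i$ are centered and identically distributed. Since $y_{\mathbf n}\le\ell^{d/2}$, (4.1) gives $\|\xi_j\|_q\le C_q$ for every $q$.

Obtain $\xi_j'$ by clipping $\xi_j$ to $[-t,t]$ and rounding toward zero to a multiple of $t^{-10d}$. It takes at most $3t^{10d+1}$ values. The moment bounds give
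$$\|\xi_j-\xi_j'\|_2\le Ct^{-10d},\qquad \max_j|\xi_j-\xi_j'|\le t^{-10d}\ \text{ w.h.p.}\tag{4.7}$$
By Lemma A and Lemma 4.2, there are i.i.d. variables $\xi_j^*$ that equal $\xi_j'$ for all $j$, except on an event of probability at most
$$C\big(J\varphi^2(g)\,t^{26d+1}\big)^{1/2}\le C\big(t^{26d+1}/T\big)^{1/2}\le C/t.$$

Define
$$\eta_k=\mu^{-d/2}\sum_{B_j\subset Q_k}(\xi_j^*-E\xi_j^*),\qquad c_k(x)=(\mu\ell/L)^{d/2}w_{i_k}(x).$$
The sum in (4.6) involves at most $C(L/\ell)^d$ of the $\xi_j$, with coefficients of size at most $C(\ell/L)^{d/2}$. Since $(L/\ell)^{d/2}\le t^{8d}$, (4.6) and (4.7) give
$$\max_{x\in D'}\Big\|W(x)-\sum_kc_k(x)\eta_k\Big\|\le Ct^{-2}\quad\text{w.h.p.}\tag{4.8}$$

*Step 3: normal variables.* Lemma 4.1, (4.1), (4.4) and (4.7) give $|\operatorname{Var}\xi_j^*-\sigma^2|\le Ct^{-10}$. Also $\|\xi_j^*\|_q\le C_q$. By Lemma D, $\mu^{d/2}\eta_k$ has the law of $\mathbb B(\mathsf S)$, where $\mathbb B$ is a Brownian motion and $\mathsf S$ is a stopping time with mean $\mu^d\operatorname{Var}\xi_j^*$ and variance at most $C\mu^d$. By optional stopping,
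$$\mu^{-d}E\big(\mathbb B(\mathsf S)-\mathbb B(\mu^d\sigma^2)\big)^2=\mu^{-d}E|\mathsf S-\mu^d\sigma^2|\le C(\mu^{-d/2}+t^{-10})\le Ct^{-4}.$$
We can thus construct standard normal $\zeta_k$ such that the pairs $(\eta_k,\zeta_k)$ are independent and $\|\eta_k-\sigma\zeta_k\|_2\le Ct^{-2}$. Rosenthal's inequality gives $\|\eta_k-\sigma\zeta_k\|_q\le C_q$.

We have $\sum_k\|c_k(x)\|^2\le C$ and $\max_k\|c_k(x)\|\le Ct^{-4}$. For $q\ge4$, Rosenthal's inequality now gives
$$\Big\|\sum_kc_k(x)(\eta_k-\sigma\zeta_k)\Big\|_q\le C_q\big(t^{-2}+t^{-4(1-2/q)}\big)\le C_qt^{-2}.$$
By a union bound, these sums are w.h.p. at most $1/t$ in norm throughout $D'$.

Finally, sample independent standard normal $Z_i$ from their conditional law given $(\mu\ell)^{-d/2}\sum_{i\in Q_k^\circ}Z_i=\zeta_k$ for all $k$. Then $\sum_kc_k(x)\zeta_k=N^{-1/2}\sum_i\widetilde w_i(x)Z_i$. By (4.5) and a Gaussian union bound, this is w.h.p. within $Ct^{-3}$ of $W^Z(x)$ on $D'$. Together with (4.8), this proves the lemma. □

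For $u\in\mathbf R^{d+1}$, put
$$a_i(x,u)=R_i(x)-u^\top z_i(x)/\sqrt N,\qquad W(x,u)=N^{-1/2}\sum_iw_i(x)\psi(\varepsilon_i+a_i(x,u)).$$

**Lemma 4.5** *W.h.p., uniformly over $x\in D$ and $\|u\|\le t^2$,*
$$\big\|W(x,u)-W(x)+A_1U_{\mathbf n}(x)\big(u-\sqrt N\,b(x)\big)\big\|\le Ct^{-9}.$$

*Proof* Let $F_i(a)=\psi(\varepsilon_i+a)-\psi(\varepsilon_i)$. The vector to be bounded is
$$\mathcal E(x,u)=N^{-1/2}\sum_iw_i(x)\{F_i(a_i)-A_1a_i\},\qquad a_i=a_i(x,u).$$
Take a $1/T$-net of the ball $\|u\|\le t^2$ with at most $T^C$ points. Let $u'$ be a net point nearest to $u$, and put $a_i'=a_i(x',u')$.

For $i\in I(x')$, the function $R_i$ is $O(h^2)$ on the cell of $x'$, and its gradient is $O(h)$ there. Since $h^2=O(N^{-1/2})$, there is $\bar a=Ct^2/\sqrt N$ such that
$$|a_i|,|a_i'|\le\bar a,\qquad |a_i-a_i'|\le\bar a/T.$$
Moreover $2\bar a\le T/\sqrt N\le s_0$. So for $|a|\le2\bar a$, (3.1) gives
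$$|F_i(a)|\le2\Psi_i,\qquad\|F_i(a)\|_2\le1/T,\qquad|EF_i(a)-A_1a|\le2\bar a/T.\tag{4.9}$$

For all pairs $(x',u')$, apply Lemma 4.3(a) on $I(x')$, with $s=C/T$, to the coordinates of $w_i(x')F_i(a_i')$ and to
$$P_i=F_i(\bar a)-F_i(-\bar a),\qquad P_i'=F_i(a_i'+\bar a/T)-F_i(a_i'-\bar a/T).$$
The centered sums are w.h.p. at most $CtT^{-1/4}\le Ct^{-9}$. Bounding the means by (4.9), we get
$$\|\mathcal E(x',u')\|\le Ct^{-9},\qquad N^{-1/2}\sum P_i\le Ct^2,\qquad N^{-1/2}\sum P_i'\le Ct^{-9}.$$
Since $\psi$ is nondecreasing and $\|w_i(x)-w_i(x')\|\le C/T$,
$$\|\mathcal E(x,u)-\mathcal E(x',u')\|\le CN^{-1/2}\sum_{i\in I(x')}\big(P_i/T+P_i'+\bar a/T\big)\le Ct^{-9}.\qquad\square$$

*Proof of Theorem 3.1* We use the usual convexity argument for M-estimators, as in Bai et al. (1992). Work on the event where the conclusions of Lemmas 4.3(b), 4.4 and 4.5 hold. Fix $x\in D$, and let $f(u)$ be the criterion (2.1) at $\beta(x)+u/\sqrt N$. Then $f$ is convex, and $-W(x,u)$ is a subgradient of $f$ at $u$. Put
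$$u^*=\sqrt N\,b(x)+A_1^{-1}U_{\mathbf n}(x)^{-1}W(x),$$
so that $\|u^*\|\le Ct$. If $\|u-u^*\|=1/t$, Lemma 4.5 and (4.2) give
$$-(u-u^*)^\top W(x,u)\ge ct^{-2}-Ct^{-10}>0.$$
Thus $f$ increases strictly along every ray from $u^*$ beyond distance $1/t$. Minimizers therefore exist, and all of them lie within $1/t$ of $u^*$. Lemma 4.4 and (4.2) now give $\Delta_{\mathbf n}\le C/t$. □

*Proof of Theorem 3.2* Take $T=L^\eta$. The three terms in (3.1) are at most of orders $L^{\kappa-2\theta(1-\eta)}$, $L^{\kappa-\gamma(d/2-\eta)}$ and $L^{-c(d/2-\eta)}$. By (3.2), each is $o(L^{-\eta})$ if $\eta\in(0,1/3)$ is small enough. Theorem 3.1 gives the result for any $0<\delta<\eta/(40d)$. □

*Proof of Corollary 3.1* Here $J=1$, so the left side of (3.1) tends to zero for each fixed $T$. Hence (3.1) holds for some $T\to\infty$ slowly, and $\Delta_{\mathbf n}=o_P(1)$. Taylor's formula and Riemann sums give $b(x_0)=\frac12h^2\mathbf U^{-1}\mathbf M+o(h^2)$ and $\operatorname{Var}G(x_0)\to\mathbf U^{-1}\mathbf V\mathbf U^{-1}$. The term $o(h^2)$ is negligible because $Nh^4=O(1)$. □

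*Proof of Corollary 3.2* The variables $\mathsf DG_1(y_k)$ use disjoint sets of the $Z_i$, and their variances are bounded below by (4.2). Both $\mathsf Dm$ and $b$ are $O(h^2)$. The triangle inequality in $\mathbf R^p$ gives
$$\big|\widehat\tau-\tau(\chi_p^2/p)^{1/2}\big|\le C(\Delta_{\mathbf n}+\sqrt N\,h^2)$$
for a chi-square variable $\chi_p^2$. Since $p\asymp h^{-d}\ge cL^{d^2/4}$, we have $\widehat\tau/\tau-1=O_P(L^{-\delta_1})$ for some $\delta_1>0$.

The process $W^Z$ has bounded variances and $L^2$ increments at most $C\|x-y\|/h$. Dudley's entropy bound and (4.2) give $E\sup_D|G_1|/\nu\le C\sqrt{\log L}$. It follows that, for some $\delta_2>0$,
$$\sup_D\frac{\sqrt N|\widehat m-m|}{\widehat\tau\,\nu}=\sup_D\frac{|G_1|}{\nu}+O_P(L^{-\delta_2}).$$
Lemma E with $\epsilon=L^{-\delta_2/2}$ completes the proof. □

The counterexample in Theorem 3.3(a) adds rare Gaussian bumps to white noise. A bump of probability $r$ can almost double the variance of a window sum while creating a maximal correlation of only $O(r)$. The next two lemmas establish this.

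**Lemma 4.6** *Let $\chi\sim\mathrm{Bernoulli}(r)$ with $0<r\le1/2$, $\zeta\sim\mathcal N(0,v)$, and standard normal $Z',Z''$ be independent. If $s_1^2+s_2^2\le1$, then*
$$\operatorname{mc}(s_1\chi\zeta+Z',\ s_2\chi\zeta+Z'')\le Cr^\varsigma.$$
*Here $C$ and $\varsigma\in(0,1]$ depend only on $v$, and $\varsigma=1$ if $v<1$.*

*Proof* Let $p,p_1,p_2$ be the joint and marginal densities of the pair. Let $q,q_1,q_2$ be those given $\chi=1$, and let $\phi$ be the standard normal density. Then
$$p-p_1\otimes p_2=r(q-q_1\otimes q_2)+r(1-r)(q_1-\phi)\otimes(q_2-\phi),\qquad p_k\ge\tfrac12r^{1-\varsigma}\phi^\varsigma q_k^{1-\varsigma}.$$
By the Cauchy–Schwarz inequality, the squared maximal correlation is at most
$$\int\frac{(p-p_1\otimes p_2)^2}{p_1\otimes p_2}\le Cr^{2\varsigma}\sum_\Sigma\int e^{-y^\top A_\Sigma y/2}\,dy,\qquad A_\Sigma=2\Sigma^{-1}-\varsigma\,\mathrm{Id}-(1-\varsigma)\Sigma_0^{-1}.$$
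Here $\Sigma_0=\operatorname{diag}(1+vs_1^2,1+vs_2^2)$, and $\Sigma$ runs over the covariance matrices of $q$, $q_1\otimes q_2$, $q_1\otimes\phi$, $\phi\otimes q_2$ and $\phi\otimes\phi$.

Each $\Sigma$ satisfies $\Sigma\preceq(1+v)\mathrm{Id}$. If $v<1$ and $\varsigma=1$, this gives $A_\Sigma\succeq\frac{1-v}{1+v}\mathrm{Id}$.

For general $v$, the correlation under $q$ is at most $v/(1+v)$ in absolute value. Hence $\Sigma\preceq\frac{1+2v}{1+v}\Sigma_0$, and $A_\Sigma\succeq\varsigma\,\mathrm{Id}$ for $\varsigma=1/\{2(1+v)(1+2v)\}$. In both cases the integrals are bounded in terms of $v$. □

We next place the bumps in a stationary way. Let $\lambda\ge1$ be an integer, and let $e$ be a unit vector of $\ell^2(\mathbf Z^d)$ supported in $[-\lambda,\lambda]^d$. Let the random set $\mathcal P$ contain each site independently with probability $\pi_0=(4\lambda+1)^{-d}$. Let $\Xi$ consist of the points of $\mathcal P$ with no other point of $\mathcal P$ within sup-distance $2\lambda$. With $\chi_y\sim\mathrm{Bernoulli}(r)$ and $\zeta_y\sim\mathcal N(0,v)$, all independent of one another and of $\mathcal P$, put
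$$V_i=\sum_{y\in\Xi}\chi_y\zeta_y\,e(i-y).\tag{4.10}$$
The cubes $y+[-\lambda,\lambda]^d$, $y\in\Xi$, are disjoint. The field $V$ is stationary and centered. Its restrictions to two sets at sup-distance greater than $6\lambda$ are independent.

**Lemma 4.7** *Let $0<r\le1/2$, and let $Z^\circ$ be an i.i.d. standard normal field independent of $V$. The restrictions of $Z^\circ+V$ to any two disjoint sets have maximal correlation at most $Cr^\varsigma$. Here $\varsigma$ is as in Lemma 4.6, and $C$ depends only on $v$ and $d$.*

*Proof* It suffices to consider finite disjoint sets $S,S'$ and functions $f,f'$ of the respective restrictions, each with variance one.

Given $\mathcal P$, the field is independent across the cubes centered at $\Xi$ and across the remaining sites. Within one cube, make an orthogonal change of coordinates on the part in $S$ and another on the part in $S'$. This reduces the observations to a pair as in Lemma 4.6, together with independent noise. Lemma C and the Cauchy–Schwarz inequality give $E|\operatorname{Cov}(f,f'\mid\mathcal P)|\le Cr^\varsigma$. By the covariance decomposition, it remains to prove, for $f$ and likewise for $f'$, that
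$$\operatorname{Var}E(f\mid\mathcal P)\le Cr.\tag{4.11}$$

For a configuration $\xi$ of centers, let $F_\xi$ be the expectation of $f$ over $Z^\circ$ and the $\zeta_y$. It is a function of the set $\{y\in\xi:\chi_y=1\}$, and only finitely many sites matter. Put $\Gamma(\xi)=EF_\xi$, so that $E(f\mid\mathcal P)=\Gamma(\Xi)$.

Expand $F_\xi$ in the orthogonal products $\prod_{y\in A'}(\chi_y-r)$. For nonempty $A'\subset\xi$, let $v_\xi(A')$ be the variance of the term indexed by $A'$. Then $E\sum_{A'}v_\Xi(A')\le\operatorname{Var}f=1$.

If $A\subset\xi$, then $\Gamma(\xi\setminus A)$ is the mean of $F_\xi$ given that $\chi_y=0$ for all $y\in A$. This event has probability $(1-r)^{|A|}$. For $|A|\le2^d$, the Cauchy–Schwarz inequality gives
$$\big(\Gamma(\xi)-\Gamma(\xi\setminus A)\big)^2\le\frac{1-(1-r)^{|A|}}{(1-r)^{|A|}}\operatorname{Var}E(F_\xi\mid\chi_y,\,y\in A)\le Cr\sum_{\emptyset\ne A'\subset A}v_\xi(A').\tag{4.12}$$

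Adding a site $y$ to $\mathcal P$ has one of two effects. Either it adds $y$ to $\Xi$, or it removes from $\Xi$ the set $A_y=\Xi\cap(y+[-2\lambda,2\lambda]^d)$, which has at most $2^d$ points. In the Efron–Stein inequality, the squared change at $y$ carries the weight $\pi_0(1-\pi_0)$. For the first effect we absorb the factor $\pi_0$ into the event $y\in\mathcal P$. For the second we absorb $1-\pi_0$ into the event $y\notin\mathcal P$. This gives
$$\operatorname{Var}\Gamma(\Xi)\le E\sum_{y\in\Xi}\big(\Gamma(\Xi)-\Gamma(\Xi\setminus\{y\})\big)^2+\pi_0E\sum_{y\in\mathbf Z^d}\big(\Gamma(\Xi)-\Gamma(\Xi\setminus A_y)\big)^2.$$
A nonempty set $A'$ lies in at most one singleton, and it lies in $A_y$ for at most $1/\pi_0$ sites $y$. Hence (4.12) implies (4.11). □

*Proof of Theorem 3.3* Here $\tau=\sigma$ and $b=0$. At the design points $y/n\in D$, the least squares weights are translates of one another:
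$$\frac{\sqrt N\,\widehat m(y/n)}{\nu(y/n)}=\sum_ie^{(n)}(i-y)\varepsilon_i.\tag{4.13}$$
The vector $e^{(n)}$ has unit norm and is supported in $[-\lfloor L\rfloor,\lfloor L\rfloor]^d$. By (4.2), $\|e^{(n)}\|_\infty\le C/\sqrt N$.

(a) We superpose independent layers and use Lemma C, following the constructions of Bradley (2011). Since $2(\kappa-\theta)>\kappa$, we can choose $v,\eta\in(0,1)$ and $c_*>0$ with
$$(1+v)(\kappa-\theta)>(1+2c_*)^2(1+\eta)\kappa.\tag{4.14}$$
Put $u_0=(1+v)/2$ and $u_j=2^{-j}(1-u_0)$ for $j\ge1$. Let $C_j,\varsigma_j$ be the constants of Lemma 4.7 for the variance $v/u_j$. Note that $\varsigma_0=1$.

Choose increasing sample sizes $n^{(j)}$, $j\ge1$, with corresponding values $L_j$ of $L$, so large that $r_j=L_j^{-\theta}$ satisfies
$$r_j\le\eta2^{-j}\quad(j\ge1),\qquad C_jr_j^{\varsigma_j}\le r_{j-1}\quad(j\ge2).$$
Let $V^{(j)}$ be independent fields (4.10) with parameters $\lambda=\lfloor L_j\rfloor$, $e=e^{(n^{(j)})}$, $r=r_j$ and $v$. With $Z^\circ$ an independent i.i.d. standard normal field, set
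$$\varepsilon=Z^\circ+\sum_{j\ge1}V^{(j)}.$$

*Moments.* At most one term of (4.10) is nonzero, so $\|V_0^{(j)}\|_q\le C_qr_j^{1/q}$. Thus $\varepsilon_0$ has all moments. Also
$$\sum_i|\operatorname{Cov}(V_0^{(j)},V_i^{(j)})|\le\pi_0r_jv\Big(\sum_i|e(i)|\Big)^2\le r_j.$$
So the covariances are absolutely summable, and $1\le\sigma^2\le1+\eta$.

*Mixing.* Let $S,S'$ be at distance $k\ge1$, and let $j$ be the first index with $6\sqrt d\,L_j\ge k$. Split $Z^\circ$ into independent white noises. Give a noise of variance $u_0$ to $V^{(j)}$, one of variance $u_l$ to each $V^{(l)}$ with $l>j$, and the rest to $\sum_{l<j}V^{(l)}$. This writes $\varepsilon$ as a sum of independent fields.

By Lemma 4.7, the maximal correlation between $S$ and $S'$ is at most $Cr_j$ for the first of these fields. It is at most $r_{l-1}\le r_j$ for each field with $l>j$. It is zero for the last field. Lemma C therefore gives
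$$\operatorname{mc}(\mathcal F(S),\mathcal F(S'))\le Cr_j\le Ck^{-\theta},$$
which implies (1.2) with $\varphi(k)=O(k^{-\theta})$.

*The maximum.* Take $n=n^{(j)}$. Let $\mathcal Y$ be the set of centers $y\in\Xi$ of layer $j$ with $\chi_y=1$ and $y/n\in D$. Each eligible site belongs to $\mathcal Y$ with probability between $\pi_0r_j/3$ and $\pi_0r_j$. Hence $E|\mathcal Y|\asymp L_j^{\kappa-\theta}$.

The membership events for two distinct sites have joint probability at most $(\pi_0r_j)^2$, and they are independent beyond sup-distance $4\lambda$. Thus $\operatorname{Var}|\mathcal Y|\le CE|\mathcal Y|$, and $|\mathcal Y|\ge cL_j^{\kappa-\theta}$ with probability tending to one.

Condition on everything except $Z^\circ$ and the amplitudes $\zeta_y$ of layer $j$. The variables (4.13), $y\in\mathcal Y$, are then independent and normal with variance $1+v$. A nonzero mean only makes the absolute value of a normal variable stochastically larger. So the largest of their absolute values is at least
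$$(1-o_P(1))\sqrt{2(1+v)(\kappa-\theta)\log L_j}.$$
By (4.14) and $\sigma^2\le1+\eta$, this proves (3.3).

(b) Choose $p$ with $2+\gamma<p<2+2\kappa/d$. Take i.i.d. symmetric errors with $P(|\varepsilon_0|>s)=s^{-p}$ for $s\ge1$. The bounds on $e^{(n)}$ imply that at least $cN$ of its entries exceed $c/\sqrt N$ in absolute value. By Lévy's inequality,
$$P\Big(\Big|\sum_ie^{(n)}(i)\varepsilon_i\Big|>\log L\Big)\ge\tfrac12P\big(\max_i|e^{(n)}(i)\varepsilon_i|>\log L\big)\ge cN^{1-p/2}(\log L)^{-p}.$$
There are at least $cL^\kappa$ disjoint windows, and $\kappa>d(p-2)/2$. With probability tending to one, (4.13) exceeds $\log L$ in absolute value in one of them. This proves (3.3).

For the last assertion, write $G_1(x)/\nu(x)=a(x)^\top W^Z(x)$. By (4.2), the deterministic vector $a(x)$ is bounded and $C/h$-Lipschitz on $D$. Apply Lemma 4.3(b) to $W^Z$ with $T=L^\epsilon$. The supremum of $|G_1|/\nu$ differs by $o_P(1)$ from the largest absolute value of $O(L^{\kappa+d\epsilon})$ standard normal variables. For small $\epsilon$, a union bound gives
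$$P\Big(\sup_D|G_1|/\nu\le(1+c_*/2)\sqrt{2\kappa\log L}\Big)\to1.$$
Together with (3.3) and (4.2), this rules out $\Delta_{\mathbf n}=o_P(\sqrt{\log L})$. □

## Appendix

The maximal correlation $\operatorname{mc}(\mathcal A,\mathcal B)$ is the supremum of $|\operatorname{Corr}(f,f')|$ over square integrable $\mathcal A$-measurable $f$ and $\mathcal B$-measurable $f'$.

**Lemma A** (Bradley 1993; Bradley 2007, Theorem 29.12) *If a strictly stationary field on $\mathbf Z^d$ satisfies (1.2), then $\operatorname{mc}(\mathcal F(S),\mathcal F(S'))\le2\pi\varphi(k)$ for every integer $k\ge1$ and all sets with $\operatorname{dist}(S,S')\ge k$.*

**Lemma B** (Utev and Peligrad 2003) *Let $q\ge2$, and let $X_1,\dots,X_M\in L^q$ be centered. If any two disjoint subfamilies have maximal correlation at most $1/2$, then*
$$E\Big|\sum X_j\Big|^q\le C_q\Big\{\sum E|X_j|^q+\Big(\sum EX_j^2\Big)^{q/2}\Big\},$$
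*where $C_q$ depends only on $q$.*

**Lemma C** (Csáki and Fischer; see Bradley 2007, Theorem 6.1) *If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then $\operatorname{mc}(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\operatorname{mc}(\mathcal A_j,\mathcal B_j)$.*

**Lemma D** (Skorokhod; see Billingsley 1995, Sect. 37) *Let $\xi$ be centered with $E\xi^4<\infty$. There are a Brownian motion $\mathbb B$ and stopping times $0=\mathsf S_0\le\mathsf S_1\le\cdots$ with i.i.d. increments such that the variables $\mathbb B(\mathsf S_j)-\mathbb B(\mathsf S_{j-1})$ are independent copies of $\xi$, $E\mathsf S_1=E\xi^2$ and $E\mathsf S_1^2\le4E\xi^4$.*

**Lemma E** (Chernozhukov et al. 2014) *Let $X$ be a separable, almost surely bounded, centered Gaussian process with unit variances. For all $y\in\mathbf R$ and $\epsilon>0$,*
$$P\big(\big|\sup|X|-y\big|\le\epsilon\big)\le4\epsilon\,(E\sup|X|+1).$$
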